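# Correlated Noise in Decentralized Learning without a Consensus Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise-canceling noise lets the users of a network learn privately, without a server, at the accuracy of central differential privacy. Allouah et al. (2024) established this for their algorithm Decor. Their main theorem is a convergence rate, proved by coupling a descent lemma with a consensus recursion and a separate estimate of the noise that survives gossip. We give a shorter proof based on one expansion of one potential: the loss of the average model plus a multiple of the disagreement summed over all future gossip rounds. Gossip lowers this sum by exactly the current disagreement, and all sources of noise enter through a single trace. The proof covers the Polyak-Łojasiewicz and non-convex cases with every parameter dependence of the original. It also removes a logarithm and, on the ring, reduces the correlated-noise term by a factor of order $n^2$.

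## 1 Introduction

In decentralized learning, users keep their data and exchange models with their neighbors in a graph. The basic algorithm, decentralized SGD (D-SGD), follows each local gradient step by a round of gossip averaging (Lian et al., 2017; Koloskova et al., 2020). The exchanged models can leak the data, and masking each of them with independent noise is costly in accuracy.

Decor (Allouah et al., 2024) avoids most of this cost. Neighbors add opposite Gaussian vectors, which hide their messages and leave the network average unchanged. On a sparse graph, however, one gossip round cancels only part of this noise, and the rest perturbs all later gradients. Theorem 2 of Allouah et al. bounds this effect. It is the main technical result of their paper, and together with a privacy calculation it yields the central privacy-utility trade-off on every connected graph.

**Contributions.** We give a self-contained and simpler proof of that theorem. If the columns of $X$ are the local models, $\bar X$ is their average and $W$ is the mixing matrix, we measure disagreement by

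$$D(X)=\sum_{k\ge0}\|XW^k-\bar X\|^2 .$$

A gossip step deletes the first term of this series. This changes the proof in three ways.

1. The consensus recursion, the longest lemma of the original, is replaced by the identity $D(XW)=D(X)-\|X-\bar X\|^2$. No contraction factor has to be preserved through the gradient step.
2. The original computes variances for the average and for the disagreement separately, with a further lemma for correlated noise. Here all noise enters one quadratic form, whose expectation is a trace.
3. Both rates follow from the resulting one-step inequality, by a telescoping sum and by a short induction. The second auxiliary sequence and the harmonic sum of the original are not needed.

The resulting bounds are sharper. We also correct a constant in a stepsize schedule and treat a parameter range that the original argument leaves out (Section 5.2). For completeness, we prove the privacy theorem and the trade-off as well.

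### 1.1 Related Work

The closest work is Allouah et al. (2024), whose analysis adapts the descent-and-consensus scheme of Koloskova et al. (2020). We keep their idea of adding to the loss a disagreement term weighted by $3L^2\eta_t$, and their standard uses of smoothness and of the noise assumptions. We invoke none of their lemmas.

**Analyses of decentralized SGD.** Summing squares along a trajectory is the classical way to build a Lyapunov function for a stable linear system (Kalman & Bertram, 1960). Vogels et al. (2022) use a discounted sum of the powers $W^{2k}$ as a metric for convex D-SGD with homogeneous data. Takezawa et al. (2026) obtain rates for independent noise that involve the trace of our matrix $R$. Thus neither this matrix nor the benefit of using the whole spectrum is new. Our contribution is its use to reduce the analysis of Decor to a single inequality. Larsson & Michelusi (2025) and Versini et al. (2026) give contraction and Markov chain analyses, which require strong convexity. Our final induction is of the type introduced by Chung (1954).

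**Correlated noise.** Sabater et al. (2022) studied pairwise-canceling Gaussian noise for private averaging. Its Laplacian covariance appears in the privacy proof of Allouah et al. Rodio et al. (2025) allow a general covariance and express the noise added by one step as a trace. We use this viewpoint too. Their utility theorem concerns a single increment and does not give a rate after $T$ steps. Bellet et al. (2026) develop privacy accounting for a broad class of such algorithms.

## 2 Problem Statement

The $n$ users are the vertices of an undirected graph $\mathcal G=([n],\mathcal E)$, and user $i$ holds a dataset $\mathcal D_i$ of fixed size. They minimize over $x\in\mathbb R^d$

$$\mathcal L(x)=\frac1n\sum_{i=1}^n\mathcal L_i(x),\qquad \mathcal L_i(x)=\frac1{|\mathcal D_i|}\sum_{\xi\in\mathcal D_i}\ell(x,\xi).$$

We assume $\mathcal L_\star=\inf\mathcal L>-\infty$. We write $J=\mathbf 1\mathbf 1^\top/n$, and $\Lambda=\sum_{\{i,j\}\in\mathcal E}(e_i-e_j)(e_i-e_j)^\top$ for the graph Laplacian.

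**Secret-based local DP.** We use the privacy model of Allouah et al. Each edge carries secret randomness known to its endpoints. A coalition $\mathcal I$ of $q<n$ users sees all messages and the secrets of all edges that meet $\mathcal I$. An external eavesdropper corresponds to $q=0$, and a single curious user to $q=1$. Two inputs are adjacent if they differ in the data of one user outside $\mathcal I$.

An algorithm is $(\varepsilon,\delta)$-SecLDP at level $q$ if, for every such coalition, its transcript is $(\varepsilon,\delta)$-differentially private conditionally on the coalition's secrets. It is $(\alpha,\rho)$-SecRDP if the conditional laws on adjacent inputs have Rényi divergence of order $\alpha$ at most $\rho$.

## 3 Decor: Decentralized SGD with Correlated Noise

Let $W\in[0,1]^{n\times n}$ be symmetric with $W\mathbf 1=\mathbf 1$, and with $W_{ij}=0$ for distinct non-neighbors. The local models $x_i^{(t)}$ form the columns of $X^{(t)}\in\mathbb R^{d\times n}$, and $X^{(0)}$ is fixed and public. Decor performs the update

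$$X^{(t+1)}=\big(X^{(t)}-\eta_tG^{(t)}\big)W,\qquad G_i^{(t)}=g\big(x_i^{(t)},\xi_i^{(t)}\big)+\bar v_i^{(t)}+\sum_{j:\{i,j\}\in\mathcal E}v_{ij}^{(t)} .$$

Here $\xi_i^{(t)}$ is uniform in $\mathcal D_i$, $\bar v_i^{(t)}\sim\mathcal N(0,\sigma_{\rm cdp}^2I_d)$, and the secrets are $v_{ij}^{(t)}=-v_{ji}^{(t)}\sim\mathcal N(0,\sigma_{\rm cor}^2I_d)$. Apart from this antisymmetry, all draws are independent. The vector $g(x,\xi)$ is the projection of $\nabla\ell(x,\xi)$ onto the ball of radius $C$. We call the algorithm *unclipped* when $g=\nabla\ell$ instead.

The edge $\{i,j\}$ contributes $v_{ij}^{(t)}(e_i-e_j)^\top$ to $G^{(t)}$. Hence the $d$ rows of the privacy noise are independent centered Gaussians with covariance

$$\Sigma=\sigma_{\rm cdp}^2I+\sigma_{\rm cor}^2\Lambda. \tag{1}$$

## 4 Privacy Analysis

Privacy depends on $g$ only through the bound

$$\|g(x,\xi)-g(x,\xi')\|_2\le2C\quad\text{for all }x,\xi,\xi', \tag{2}$$

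which clipping guarantees. For $\mathcal H\subseteq[n]$, let $\Sigma_{\mathcal H}$ be the matrix (1) of the subgraph induced by $\mathcal H$. Let $a_q$ be the minimum, over induced subgraphs with $n-q$ vertices, of the second-smallest Laplacian eigenvalue, with $a_{n-1}=0$.

**Theorem 1** (Allouah et al., 2024). *Assume (2) and $\sigma_{\rm cdp}>0$. For every $\alpha>1$, each iteration is $(\alpha,\alpha\rho)$-SecRDP at level $q$, where*

$$\rho=2C^2\max_{|\mathcal H|=n-q}\ \max_{i\in\mathcal H}\,(\Sigma_{\mathcal H}^{-1})_{ii}\le2C^2\left(\frac1{(n-q)\sigma_{\rm cdp}^2}+\frac{1-\frac1{n-q}}{\sigma_{\rm cdp}^2+a_q\sigma_{\rm cor}^2}\right).$$

The first expression is the output of their privacy accountant.

## 5 Utility Analysis

### 5.1 Assumptions

The assumptions and their numbering are those of Allouah et al.

**Assumption 1** (Smoothness). Each $\nabla\mathcal L_i$ is $L$-Lipschitz, with $L>0$.

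**Assumption 2** (Polyak-Łojasiewicz, PL). For some $\mu>0$ and all $x$, $\;2\mu(\mathcal L(x)-\mathcal L_\star)\le\|\nabla\mathcal L(x)\|_2^2$.

**Assumption 3** (Noise and heterogeneity). There are $P,M,\zeta_\star,\sigma_\star\ge0$ such that, for all $x,x_1,\dots,x_n$,

$$\frac1n\sum_i\|\nabla\mathcal L_i(x)\|_2^2\le\zeta_\star^2+P\|\nabla\mathcal L(x)\|_2^2,$$

$$\Psi:=\frac1n\sum_i\mathbb E_{\xi_i}\|\nabla\ell(x_i,\xi_i)-\nabla\mathcal L_i(x_i)\|_2^2\le\sigma_\star^2+\frac Mn\sum_i\|\nabla\mathcal L(x_i)\|_2^2 .$$

**Assumption 4** (Bounded gradients). $\|\nabla\ell(x,\xi)\|_2\le C$ for all $x$, all $i$ and all $\xi\in\mathcal D_i$.

**Assumption 5** (Consensus rate). For some $p\in(0,1]$ and all $X$, $\;\|XW-\bar X\|_F^2\le(1-p)\|X-\bar X\|_F^2$, where $\bar X=XJ$.

Under Assumption 4, Decor coincides with its unclipped version. We analyze the unclipped version and make no other use of that assumption in proving Theorem 2.

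### 5.2 Convergence Analysis

Set $Q=W-J$ and

$$R=\sum_{k\ge1}Q^{2k},\qquad S=\sigma_\star^2+d\sigma_{\rm cdp}^2,\qquad \Delta=\frac{1-p}{p}\Big(\frac{\zeta_\star^2}{p}+\sigma_\star^2\Big)+\frac dn\operatorname{tr}(\Sigma R).$$

Allouah et al. express their rates through

$$N=(1-p)\Big(\frac{\zeta_\star^2}{p}+\sigma_\star^2\Big)+\frac{\mathrm H_{\mathcal G}(W)\,|\mathcal E|\,d\sigma_{\rm cor}^2}{n}+\|Q\|_F^2\,d\sigma_{\rm cdp}^2,$$

where $\mathrm H_{\mathcal G}(W)=\frac1{2|\mathcal E|}\sum_{\{i,j\}\in\mathcal E}\|W(e_i-e_j)\|_2^2$.

**Theorem 2.** *Let Assumptions 1, 3 and 5 hold. Run unclipped Decor, or Decor under Assumption 4. Let $\bar x^{(t)}$ be the average model, $\mathcal L_0=\mathcal L(\bar x^{(0)})-\mathcal L_\star$, $\Xi_0=\frac1n\sum_i\|x_i^{(0)}-\bar x^{(0)}\|_2^2$, and*

$$c=\max\Big\{4\sqrt{3(1-p)(3P+pM)},\ \frac\mu L,\ 2p,\ \frac{4pM}{n}\Big\}.$$

*Then $\Delta\le2N/p$, and the following hold for all $T\ge1$, where $\lesssim$ hides absolute constants.*

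1. *Under Assumption 2, with $\eta_t=\frac{16}{\mu(t+\tau)}$ and $\tau=\frac{16cL}{\mu p}$,*
$$\mathbb E\,\mathcal L(\bar x^{(T)})-\mathcal L_\star\lesssim\frac{LS}{\mu^2nT}+\frac{c^2L^2\mathcal L_0}{\mu^2p^2T^2}+\frac{cL^3\Xi_0}{\mu^2p^2T^2}+\frac{L^2\Delta}{\mu^3T^2}.$$

2. *With $S>0$, any $\mu\ge0$ in the definition of $c$, and $\eta_t=\min\Big\{\frac{p}{2cL},\,2\sqrt{\frac{n\mathcal L_0}{LTS}}\Big\}$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\bar x^{(t)})\|_2^2\lesssim\sqrt{\frac{L\mathcal L_0S}{nT}}+\frac{cL\mathcal L_0}{pT}+\frac{L^2\Xi_0}{pT}+\frac{nL\mathcal L_0\Delta}{TS}.$$

The original bounds have $N/p$ in place of $\Delta$, with an extra logarithm of $T$ on that term in part 1. They therefore follow term by term.

**Stepsizes and hypotheses.** Allouah et al. print the offset $\tau=cL/(\mu p)$, but their proof uses $\eta_0=p/(cL)$, which corresponds to our offset. The statement as printed is also true, for a degenerate reason. Assumptions 1, 2 and 4 together force $\mathcal L$ to be constant (Lemma 5), so the left side of part 1 vanishes for any stepsizes. Nguyen et al. (2018) noted the analogous conflict for strongly convex losses. This is why we prove the theorem without Assumption 4.

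In this generality the offset does need correcting. Take $n=d=1$, $\mathcal L(x)=x^2/2$, no noise, $L=p=P=1$, $M=\zeta_\star=0$ and $\mu=1/k$ for an integer $k\ge1$, so that $c=2$. The printed schedule has $\eta_t\ge4$ for $t\le2k$. At $T=2k$ the loss is at least $9^{2k}\mathcal L_0$, while the right side of the bound equals $\mathcal L_0$.

Finally, for small $P$ the stated stepsizes need not satisfy the hypothesis of the original consensus lemma. Appendix B.3.3 covers this range.

**Accumulation of correlated noise.** Suppose $W=I-\gamma\Lambda$, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. The correlated noise then enters $\Delta$ through

$$\operatorname{tr}(\Lambda R)=\sum_{i\ge2}\frac{1-\lambda_i}{\gamma}\cdot\frac{\lambda_i^2}{1-\lambda_i^2}=\frac1\gamma\sum_{i\ge2}\frac{\lambda_i^2}{1+\lambda_i}.$$

The factors $1-\lambda_i$ cancel, because modes with $\lambda_i$ near $1$ receive proportionally little noise. On the ring with $\gamma=1/3$, all eigenvalues lie in $[-1/3,1]$, so this trace is at most $3n/2$. Its counterpart in the original bound is $2\mathrm H_{\mathcal G}(W)|\mathcal E|/p=\Theta(n^3)$.

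### 5.3 Privacy-utility Trade-off

**Corollary 3.** *Let Assumptions 1, 3 and 5 hold, let $\mathcal G$ be $(q+1)$-connected, and let $\delta\in(0,1)$ and $0<\varepsilon\le\log(1/\delta)$. Run Decor under Assumption 4, or unclipped Decor under (2), with*

$$\sigma_{\rm cdp}^2=\frac{32C^2T\log(1/\delta)}{(n-q)\varepsilon^2},\qquad\sigma_{\rm cor}^2=\frac{32C^2T\log(1/\delta)}{a_q\varepsilon^2}.$$

*The algorithm is $(\varepsilon,\delta)$-SecLDP at level $q$. In the two settings of Theorem 2, up to absolute constants and terms that vanish as $T\to\infty$, its errors are respectively at most*

$$\frac{LC^2d\log(1/\delta)}{\mu^2n(n-q)\varepsilon^2}\qquad\text{and}\qquad\frac{C\sqrt{L\mathcal L_0d\log(1/\delta)}}{\varepsilon\sqrt{n(n-q)}}.$$

For $q\in\{0,1\}$, the first bound is the central rate of order $d/(n^2\varepsilon^2)$ in Corollary 3 of Allouah et al. The alternative hypothesis (2) admits nonconstant PL losses. One example is $\ell_2$-regularized logistic regression with features of norm at most $C$.

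## 6 Conclusion

Measuring disagreement over all future gossip rounds turns the effect of gossip into an identity. The convergence of Decor then rests on one second-order expansion. Privacy is governed by the diagonal of the inverse noise covariance, and the accumulated noise by $\operatorname{tr}(\Sigma R)$. Like the original, our analysis concerns a fixed symmetric mixing matrix and does not address the bias caused by active clipping.

# Appendix

Appendices A, B and C prove Theorem 1, Theorem 2 and Corollary 3, respectively. Appendix B is independent of the other two.

## A Privacy Analysis

We give the argument of Allouah et al. in matrix form and in every dimension $d$. It uses two standard facts. Post-processing does not increase the Rényi divergence (Mironov, 2017). For $\Gamma\succ0$, the divergence of order $\alpha$ between $\mathcal N(m,\Gamma)$ and $\mathcal N(m',\Gamma)$ is $\frac\alpha2(m-m')^\top\Gamma^{-1}(m-m')$ (Gil et al., 2013).

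**Proof of Theorem 1.** Fix a coalition $\mathcal I$ and let $\mathcal H=[n]\setminus\mathcal I$. Condition on its secrets and on the earlier messages, which determine $X^{(t)}$. Reveal also the current sampling indices and the noises $\bar v_j^{(t)}$ for $j\in\mathcal I$. Their law does not depend on the data, so it suffices to bound the divergence for each of their values.

The new messages are now a fixed function of the columns of $G^{(t)}$ indexed by $\mathcal H$. This submatrix has independent Gaussian rows with covariance $\Sigma_{\mathcal H}$. Changing the data of $i\in\mathcal H$ shifts its mean by $ze_i^\top$, with $\|z\|_2\le2C$ by (2). The divergence is therefore $\frac\alpha2\|z\|_2^2(\Sigma_{\mathcal H}^{-1})_{ii}\le\alpha\rho$.

Let $J_{\mathcal H}$ be the averaging projection on $\mathbb R^{\mathcal H}$. The matrix $\Sigma_{\mathcal H}$ acts as $\sigma_{\rm cdp}^2$ on constant vectors and is at least $\sigma_{\rm cdp}^2+a_q\sigma_{\rm cor}^2$ on their orthogonal complement. Hence

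$$\Sigma_{\mathcal H}^{-1}\preceq\frac{J_{\mathcal H}}{\sigma_{\rm cdp}^2}+\frac{I-J_{\mathcal H}}{\sigma_{\rm cdp}^2+a_q\sigma_{\rm cor}^2}.$$

Comparing diagonal entries gives the bound on $\rho$. ∎

## B Convergence Analysis

### B.1 Notation

For $d\times n$ matrices, let $\langle X,Y\rangle=\frac1n\operatorname{tr}(XY^\top)$ and $\|X\|^2=\langle X,X\rangle$. Since $WJ=JW=J$, we have $JR=0$ and $XW^k-\bar X=XQ^k$ for $k\ge1$. Assumption 5 gives $Q^2\preceq(1-p)I$, so summing a geometric series yields

$$0\preceq R\preceq Q^2/p\preceq rI,\qquad r:=\frac{1-p}{p}. \tag{3}$$

The function $D(X)=\sum_{k\ge0}\|XW^k-\bar X\|^2$ satisfies

$$D(XW)=D(X)-\|X-\bar X\|^2=\langle X,XR\rangle,\qquad D(X)\le\frac{\|X-\bar X\|^2}{p}. \tag{4}$$

Indeed, each of the first three expressions equals $\sum_{k\ge1}\|XQ^k\|^2$, and the inequality follows by iterating Assumption 5.

We write $\mathbb E_t$ for expectation given $X^{(t)}$, and set

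$$V_t=\mathcal L(\bar x^{(t)})-\mathcal L_\star+3L^2\eta_tD(X^{(t)})\ge0,$$

$$u_t=\|\nabla\mathcal L(\bar x^{(t)})\|_2,\qquad w_t=L\|X^{(t)}-\bar X^{(t)}\|,\qquad\theta_t=L^2\eta_t^2\,\frac{1-p}{p^2}.$$

### B.2 Proof Overview

Both rates come from the following inequality.

**Lemma 4** (Potential decrease). *Consider unclipped Decor under Assumptions 1, 3 and 5. If $0\le\eta_{t+1}\le\eta_t\le1/L$ and*

$$\kappa_t:=\frac{ML\eta_t}{n}+6\theta_t\big(2\max\{P,1\}+pM\big)\le\frac38,$$

*then*

$$\mathbb E_tV_{t+1}\le V_t-\frac{\eta_t}{8}\big(u_t^2+5w_t^2\big)+\frac{LS}{2n}\eta_t^2+12L^2\Delta\eta_t^3. \tag{5}$$

The second lemma serves only to dispose of degenerate cases.

**Lemma 5** (PL with bounded gradient). *Under Assumptions 1 and 2, if $\nabla\mathcal L$ is bounded on $\mathbb R^d$, then $\mathcal L$ is constant.*

### B.3 Main Proof

By (1), (3) and $Q(e_i-e_j)=W(e_i-e_j)$,

$$p\operatorname{tr}(\Sigma R)\le\operatorname{tr}(\Sigma Q^2)=\sigma_{\rm cdp}^2\|Q\|_F^2+2\sigma_{\rm cor}^2\mathrm H_{\mathcal G}(W)|\mathcal E|.$$

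This gives $\Delta\le2N/p$.

Assume until Section B.3.3 that $P\ge2/3$, so that $2\max\{P,1\}\le3P$. Both schedules are non-increasing and satisfy $\eta_t\le p/(cL)\le1/(2L)$. By the definition of $c$,

$$\kappa_t\le\frac{pM}{cn}+\frac{6(1-p)(3P+pM)}{c^2}\le\frac14+\frac18 .$$

Thus (5) holds at every step.

#### B.3.1 PL case

Since $c\ge\mu/L$, we have $\mu\eta_t\le p$ and $s:=t+\tau\ge16$. Assumption 2 and (4) give

$$\mu V_t\le\tfrac12u_t^2+3w_t^2\le\tfrac23\big(u_t^2+5w_t^2\big).$$

Substituting this and $\eta_t=16/(\mu s)$ into (5), we obtain

$$\mathbb EV_{t+1}\le\Big(1-\frac3s\Big)\mathbb EV_t+\frac A{s^2}+\frac B{s^3},\qquad A=\frac{128LS}{\mu^2n},\quad B=\frac{12\cdot16^3L^2\Delta}{\mu^3}+\tau^2V_0 .$$

We claim that $\mathbb EV_t\le A/s+B/s^2$. This holds at $t=0$ because $B\ge\tau^2V_0$. If it holds at $t$, then $1-\frac2s\le\big(\frac{s}{s+1}\big)^2$ gives

$$\mathbb EV_{t+1}\le\Big(1-\frac2s\Big)\Big(\frac As+\frac B{s^2}\Big)\le\frac A{s+1}+\frac B{(s+1)^2}.$$

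Hence $\mathbb E\mathcal L(\bar x^{(T)})-\mathcal L_\star\le A/T+B/T^2$. By (4) and $\eta_0=p/(cL)$, we have $V_0\le\mathcal L_0+3L\Xi_0/c$. This proves part 1.

#### B.3.2 Non-convex case

Write $\eta$ for the constant stepsize. If $\mathcal L_0=0$, then $\eta=0$ and the average stays at a minimizer. Otherwise, sum (5) over $t<T$ and use $V_T\ge0$ and $V_0\le\mathcal L_0+3L^2\eta\,\Xi_0/p$:

$$\frac1T\sum_{t<T}\mathbb Eu_t^2\le\frac{8\mathcal L_0}{\eta T}+\frac{24L^2\Xi_0}{pT}+\frac{4LS}{n}\eta+96L^2\Delta\eta^2. \tag{6}$$

With $\hat\eta=2\sqrt{n\mathcal L_0/(LTS)}$, we have $\eta\le\hat\eta$ and $1/\eta\le2cL/p+1/\hat\eta$. The right side of (6) is therefore at most

$$12\sqrt{\frac{L\mathcal L_0S}{nT}}+\frac{16cL\mathcal L_0}{pT}+\frac{24L^2\Xi_0}{pT}+\frac{384\,nL\mathcal L_0\Delta}{TS}.$$

This proves part 2.

#### B.3.3 The range $P<2/3$

Jensen's inequality and Assumption 3 give $\|\nabla\mathcal L\|_2^2\le\zeta_\star^2+P\|\nabla\mathcal L\|_2^2$, so $\|\nabla\mathcal L\|_2^2\le3\zeta_\star^2$ everywhere. Part 1 then follows from Lemma 5.

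In part 2, $\theta_t=\theta$ is constant, and $\eta\le p/(2cL)$ gives $\kappa_t\le\frac18+\frac1{32}+12\theta$. If $\theta\le1/64$, then Lemma 4 applies and Section B.3.2 is unchanged. Otherwise $u_t^2\le192\,\theta\zeta_\star^2\le192L^2\Delta\eta^2$ for every $t$, so (6) holds up to a factor of $2$. This completes the proof of Theorem 2. ∎

### B.4 Proof of Lemmas

**Proof of Lemma 4.** We drop the index $t$. Let $E=X-\bar X$ and $F=\mathbb E_tG=[\nabla\mathcal L_i(x_i)]_{i}$, and let $\bar g$ and $\bar f$ be the column averages of $G$ and $F$.

By smoothness, $F$ is within distance $w$ of $[\nabla\mathcal L_i(\bar x)]_i$, and $[\nabla\mathcal L(x_i)]_i$ is within distance $w$ of $[\nabla\mathcal L(\bar x)]_i$. Jensen's inequality and Assumption 3 then give

$$\|\bar f-\nabla\mathcal L(\bar x)\|_2\le w,\qquad\|F\|^2\le2\zeta_\star^2+2Pu^2+2w^2,\qquad\Psi\le\sigma_\star^2+2M(u^2+w^2). \tag{7}$$

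*Expansion.* By (4) and $\bar XR=0$,

$$D\big((X-\eta G)W\big)=\langle X-\eta G,(X-\eta G)R\rangle=D(X)-\|E\|^2-2\eta\langle E,GR\rangle+\eta^2\langle G,GR\rangle.$$

The new average is $\bar x-\eta\bar g$, and $\|\bar g\|_2^2=\langle G,GJ\rangle$. Smoothness of $\mathcal L$ and $\eta_{t+1}\le\eta$ therefore give

$$V_{t+1}\le V_t-3\eta w^2-\eta\nabla\mathcal L(\bar x)^\top\bar g-6L^2\eta^2\langle E,GR\rangle+\langle G,GK\rangle,\qquad K=\frac{L\eta^2}{2}J+3L^2\eta^3R .$$

The right side is quadratic in $G$. Taking $\mathbb E_t$ replaces $G$ by $F$ and adds $\frac1n\operatorname{tr}(\Gamma K)$, where $\Gamma=\mathbb E_t(G-F)^\top(G-F)$.

*Noise.* By independence, $\Gamma$ is $d\Sigma$ plus the diagonal matrix of sampling variances, whose trace is $n\Psi$. Since $\Lambda J=0$ and $R_{ii}\le r$,

$$\frac1n\operatorname{tr}(\Gamma K)\le\frac{L\eta^2}{2n}\big(\Psi+d\sigma_{\rm cdp}^2\big)+3\eta p\theta\,\Psi+3L^2\eta^3\,\frac dn\operatorname{tr}(\Sigma R).$$

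*Drift.* Since $L\eta\le1$, completing the square and using (7) gives

$$-\eta\nabla\mathcal L(\bar x)^\top\bar f+\frac{L\eta^2}{2}\|\bar f\|_2^2\le\frac\eta2\big(\|\bar f-\nabla\mathcal L(\bar x)\|_2^2-u^2\big)\le\frac\eta2(w^2-u^2).$$

For the terms containing $R$, use (3) and $6wy\le\frac32w^2+6y^2$ with $y=L\eta r\|F\|$:

$$-6L^2\eta^2\langle E,FR\rangle+3L^2\eta^3\langle F,FR\rangle\le\frac32\eta w^2+6L^2\eta^3(r^2+r)\|F\|^2=\frac32\eta w^2+6\eta\theta\|F\|^2 .$$

Inserting these three estimates into the expansion, and bounding $\|F\|^2$ and $\Psi$ by (7), we obtain

$$\mathbb E_tV_{t+1}\le V_t-\frac\eta2u^2-\eta w^2+\eta\kappa\,(u^2+w^2)+\frac{LS}{2n}\eta^2+12L^2\Delta\eta^3 .$$

Since $\kappa\le3/8$, this implies (5). ∎

**Proof of Lemma 5.** By Assumption 2, the function $h=\mathcal L-\mathcal L_\star\ge0$ is bounded. Smoothness and Assumption 2 give, for every $x$,

$$h\Big(x+\frac1L\nabla\mathcal L(x)\Big)\ge h(x)+\frac1{2L}\|\nabla\mathcal L(x)\|_2^2\ge\Big(1+\frac\mu L\Big)h(x).$$

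Thus $\sup h\ge(1+\mu/L)\sup h$, which forces $h=0$. ∎

## C Privacy-utility Trade-off

We use two results of Mironov (2017). Rényi guarantees of the same order add under adaptive composition. An $(\alpha,\rho')$ Rényi guarantee implies $\big(\rho'+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-differential privacy. We apply both conditionally on the coalition's secrets.

**Proof of Corollary 3.** The connectivity assumption gives $a_q>0$. Let $b=\log(1/\delta)$. With the stated variances, Theorem 1 gives $T\rho\le\varepsilon^2/(8b)$. Taking $\alpha=1+2b/\varepsilon$ and using $\varepsilon\le b$, the total privacy parameter is at most

$$\alpha T\rho+\frac{b}{\alpha-1}\le\frac{\varepsilon^2}{8b}+\frac\varepsilon4+\frac\varepsilon2\le\varepsilon .$$

For utility, as $T\to\infty$ we have $S/T\to32C^2db/((n-q)\varepsilon^2)$ and $\Delta=O(T)$. In each part of Theorem 2, the first term therefore tends to an absolute constant times the stated expression, and all other terms are $O(1/T)$. ∎
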